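# Semiglobal Model-Free Reinforcement Learning for Smooth Nonlinear Zero-Sum Games without Initial Stabilizing Policies

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies continuous-time input-affine zero-sum games with unknown dynamics. We assume that the Hamilton-Jacobi-Isaacs equation has a stabilizing solution of class $C^s$, $s>2$, on a known bounded domain, that the learner can apply both inputs, and that the state can be placed near any chosen point before an episode. First, least-squares learning with simultaneous explorations is organized on a region that grows outward from the origin. Only the linearization at the origin is identified. Then, for each compact subset of the region of attraction of the saddle-point dynamics and each sufficiently fine initial mesh, the networks are proved to converge uniformly to the solution. No initial stabilizing policy is supplied, and the excitation condition is proved rather than assumed. With $K$ weights in $n$ dimensions, the errors are $O(K^{-s/n})$ for the value and $O(K^{-(s-1)/n})$ for the policies. Finally, these exponents are shown to be optimal in the worst case for fixed bases.**

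## I. Introduction

Nonlinear $H_\infty$ control can be posed as a zero-sum game between a controller and a disturbance. The saddle-point policies are determined by the stabilizing solution of the Hamilton-Jacobi-Isaacs (HJI) equation [1]. This solution is rarely available in closed form, and in many applications the dynamics are unknown as well.

Reinforcement learning (RL) addresses both difficulties. Wu and Luo [2] introduce the simultaneous policy update algorithm (SPUA), a Newton iteration for the HJI equation. Data-driven versions are developed in [3], [4]. Building on the explorations of Lee et al. [5], Zhang, Zhao, Zhu and Chen [6] implement SPUA without a model, using three neural networks (NNs). Their main theorem states that, at each fixed iteration, sufficiently large NNs approximate the corresponding SPUA iterate. It requires initial stabilizing policies and persistence of excitation (PE), and it gives no rate. Passing from the iterates to the HJI solution relies on Newton's method, which is local. Luo et al. [3, Remark 5] identify initialization and global methods as an unresolved difficulty.

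Other work treats parts of this problem. Damping is proposed in [7] to enlarge the Newton basin, and [8] computes local stabilizing solutions from a model. For a single player with an admissible initial policy, [9] controls the NN error at each fixed iteration, and [10] settles regularity and domain invariance for the exact iteration. The initial stabilizing policy is removed for linear regulators in [11]. Newton's method converges globally for viscous equations on a finite horizon [12], by an argument that uses the diffusion. The construction closest to ours is the patchy method of Navasca and Krener [13], which continues local polynomials outward from the origin. It is model-based and treats one player. Its error analysis [14] takes the value to be a Lyapunov function of the closed loop, which can fail in a game.

In this paper, the theorem of [6] is strengthened for an episodic version of its least-squares (LS) scheme. We assume a $C^s$ stabilizing solution with $s>2$, the ability to place the state, and a sufficiently fine initial mesh. We then obtain:

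- convergence to the HJI solution itself, on any prescribed compact part of its region of attraction, with no initial policy supplied;
- a proof of the PE condition, with a constant independent of the iteration and the network size;
- error bounds at every iteration, with final rates that are optimal in the number of weights.

To our knowledge, no earlier RL scheme for the continuous-time nonlinear game has these guarantees. The regression equation comes from [5], [6] and the polynomial patches from [13]. Training on an expanding set of initial states appears as a heuristic in [15]. Trading a quadratic Newton error against a lost derivative is the idea of Nash-Moser iteration [16], also used in [12].

Section II states the assumptions and shows why tracking SPUA is insufficient. Section III presents the algorithm and its analysis. Section IV works out an example, and Section V concludes.

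## II. Preliminary

### A. The zero-sum game and its stabilizing solution

Consider the system

$$\dot x=f(x)+g(x)u+k(x)w,\qquad z=h(x), \tag{1}$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $w\in\mathbb R^q$. Fix $R=R^{\mathrm T}>0$ and $\gamma>0$, and write

$$a=(u,w)\in\mathbb R^d,\qquad G=[g\ \ k],\qquad S=\operatorname{diag}(R,-\gamma^2I).$$

The running cost is $r(x,a)=|h(x)|^2+a^{\mathrm T}Sa$. The control minimizes its integral and the disturbance maximizes it. The HJI equation is

$$\mathcal H(x,\nabla V):=|h|^2+\nabla V^{\mathrm T}f-\tfrac14\nabla V^{\mathrm T}GS^{-1}G^{\mathrm T}\nabla V=0. \tag{2}$$

A solution $V^*$ defines the saddle policies and their closed loop,

$$a^*=(u^*,w^*)=-\tfrac12S^{-1}G^{\mathrm T}\nabla V^*,\qquad F=f+Ga^*. \tag{3}$$

Completing the square gives, for every $a$,

$$r(x,a)+\nabla V^{*\mathrm T}(f+Ga)=(a-a^*)^{\mathrm T}S(a-a^*). \tag{4}$$

Below, $C^s$ means $C^{\nu,s-\nu}$ with $\nu=\lceil s\rceil-1$. A prime denotes a Jacobian, and $\mathcal N_\epsilon(\Gamma)$ is the union of the closed $\epsilon$-balls centered in $\Gamma$.

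*Assumption 1:* $\mathcal D$ is a bounded open set containing the origin, and $s>2$. On a neighborhood of $\overline{\mathcal D}$, we have $f,G\in C^{s-1}$ and $h\in C^1$, and (2) has a solution $V^*\in C^s$. Moreover, $f(0)=0$, $V^*(0)=0$, $\nabla V^*(0)=0$, and $F'(0)$ is Hurwitz.

*Assumption 2:* The learner knows $\mathcal D,s,h,R,\gamma$, measures the state, and applies both inputs. It can interrupt an episode. Before an episode, it can bring the state within any prescribed distance of any prescribed point of $\mathcal D$.

Let $\varphi_t$ be the flow of $F$. The region of attraction is

$$\mathcal A=\{x\in\mathcal D:\ \varphi_t(x)\in\mathcal D\text{ for all }t\ge0,\ \ \varphi_t(x)\to0\}.$$

It is not known to the learner.

Since $F'(0)$ is Hurwitz, there are a matrix $\Pi>0$, a number $\lambda>0$, and small ellipsoids $E_j=\{|x|_\Pi\le j\varrho\}\subset\mathcal D$, $j=1,2$, such that

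$$(x-y)^{\mathrm T}\Pi\,(F(x)-F(y))\le-\lambda|x-y|_\Pi^2\qquad(x,y\in E_2). \tag{5}$$

Hence both ellipsoids are forward invariant, $\mathcal A$ is open, and each compact $\Omega\subset\mathcal A$ enters $E_1$ by some common time $t_0$. In particular, $\Omega$ lies in the compact forward invariant set $E_1\cup\varphi_{[0,t_0]}(\Omega)\subset\mathcal A$.

### B. Model-based iteration and its limitation

SPUA alternates the steps

$$\nabla V_i^{\mathrm T}(f+Ga_i)+r(x,a_i)=0,\qquad a_{i+1}=-\tfrac12S^{-1}G^{\mathrm T}\nabla V_i, \tag{6}$$

with $V_i(0)=0$. Stabilizing initial policies do not make it converge to $V^*$.

For example, take $\dot x=-x+u+w$, $h=x$, $R=1$ and $\gamma=2$. For $V=px^2$, equation (2) reads $1-2p-\frac34p^2=0$. Its roots are $p_\pm=(-4\pm2\sqrt7)/3$, and only $p_+$ is stabilizing. The policies $u_0=-2x$, $w_0=2x$ stabilize the system and give $p_0=-11/2<p_-$. The later steps of (6) are Newton steps for this concave quadratic, so they increase to $p_-$. Exact tracking of (6) therefore yields the wrong solution.

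## III. A Patchwise Neural-Network Approach to the HJI Equation with Simultaneous Explorations

### A. Model-free RL on a trusted region

At iteration $i$, the learner holds policies $\hat a_i=(\hat u_i,\hat w_i)$ and an open *trusted region* $U_i\subset\mathcal D$. Let $e_0=0$, and let $e_1,\dots,e_d$ be a fixed basis of $\mathbb R^d$. An episode of type $j$ follows

$$\dot x=f(x)+G(x)\big(\hat a_i(x)+e_j\mathbf 1_{[0,\Delta_i]}(t)\big),\qquad 0\le t\le T_i, \tag{7}$$

and is interrupted if it leaves $U_i$. Its return is $\xi=\int_0^{T_i}r(x,\hat a_i(x))\,\mathrm dt$. Integrating (4) along (7), and using $G^{\mathrm T}\nabla V^*=-2Sa^*$, gives

$$V^*(x(0))-2\int_0^{\Delta_i}a^{*\mathrm T}Se_j\,\mathrm dt-\xi
=V^*(x(T_i))-\int_0^{T_i}(\hat a_i-a^*)^{\mathrm T}S(\hat a_i-a^*)\,\mathrm dt. \tag{8}$$

The left side contains no dynamics and is linear in $(V^*,a^*)$. The right side is of second order in the terminal state and the policy error.

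Fix $\kappa\in(1,2-2/s)$ and a small initial mesh $\rho>0$. Put $\sigma=\min\{s,3\}$ and $N=\lceil1/\rho\rceil$. The order $s_i$, mesh $\rho_i$ and patch radius $\eta_i$ are chosen as follows.

| Stage | $s_i$ | $\rho_i$ | $\eta_i$ |
|---|---|---|---|
| Expansion, $0\le i<N$ | $\sigma$ | $\rho$ | $\rho\log^2(1/\rho)$ |
| Refinement, $i\ge N$ | $s$ | $\rho^{(2/s)\kappa^{i-N}}$ | $\sqrt n\,\rho_i$ |

In both stages, set

$$T_i=\log^2(1/\rho_i),\qquad \Delta_i=\rho_i/T_i,\qquad \varepsilon_i=\rho_i^{s_i/2}/T_i,\qquad \delta_i=\rho_i^{s_i}/T_i.$$

For small $\rho$, these satisfy

$$\delta_i=T_i\varepsilon_i^2=\Delta_i\rho_i^{s_i-1},\qquad \varepsilon_i,\Delta_i\le\rho_i\le\eta_i. \tag{9}$$

Each return may be recorded with an arbitrary error of size at most $\delta_i$.

The iteration is initialized by $n+d$ experiments of duration $\eta=\eta_0$.

- With zero input, start within $\eta^3$ of $\eta$ times the $j$-th coordinate vector. Take $(x(\eta)-x(0))/\eta^2$ as column $j$ of $\hat A$.
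- With the $j$-th coordinate vector as input, start within $\eta^3$ of the origin. Take $(x(\eta)-x(0))/\eta$ as column $j$ of $\hat B$.

Let $\hat P$ be the stabilizing solution of

$$\hat A^{\mathrm T}\hat P+\hat P\hat A+h'(0)^{\mathrm T}h'(0)-\hat P\hat BS^{-1}\hat B^{\mathrm T}\hat P=0. \tag{10}$$

The Schur method [17] computes it without an initial guess. Set $\hat a_0(x)=-S^{-1}\hat B^{\mathrm T}\hat Px$ and $U_0=B(0,\eta_0)$.

### B. NN-based implementation

Let $\nu=\lceil s_i\rceil-1\ge2$, and let $\phi_\nu$ be the vector of monomials of degree at most $\nu$. Define

$$Z_\nu=\{\alpha/\nu:\ \alpha\in\mathbb N_0^n,\ \alpha_1+\dots+\alpha_n\le\nu\}.$$

Interpolation on $Z_\nu$ by polynomials of degree at most $\nu$ is uniquely solvable [18].

A *center* is a point $c\in\rho_i\mathbb Z^n\cap U_i$, and its *nodes* are $c+\rho_iZ_\nu$. If all its nodes lie in $U_i$, one episode of each type $j=0,\dots,d$ is started within $\Delta_i$ of each node. The center is *accepted* if all these episodes remain in $U_i$ on $[0,T_i]$ and end with $|x(T_i)|^2\le\delta_i$. Let $X_i$ be the set of accepted centers.

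For $c\in X_i$, put $\zeta=(x-c)/\rho_i$. The local critic and the local actor-disturbance network are

$$p_c(x)=W_V^{\mathrm T}\phi_\nu(\zeta),\qquad b_c(x)=\Delta_i^{-1}W_a^{\mathrm T}\phi_{\nu-1}(\zeta).$$

Substituting them for $V^*$ and $a^*$ on the left of (8) gives the residual $\theta^{\mathrm T}W-\xi$, where

$$W=\begin{bmatrix}W_V\\ \operatorname{vec}W_a\end{bmatrix},\qquad
\theta=\begin{bmatrix}\phi_\nu(\zeta(0))\\ -\dfrac2{\Delta_i}\displaystyle\int_0^{\Delta_i}Se_j\otimes\phi_{\nu-1}(\zeta(t))\,\mathrm dt\end{bmatrix}.$$

Stack the rows $\theta^{\mathrm T}$ and the recorded returns of this center into $\Theta$ and $\Xi$. The LS weights are

$$\hat W=(\Theta^{\mathrm T}\Theta)^{-1}\Theta^{\mathrm T}\Xi. \tag{11}$$

Fix a smooth $\psi\ge0$ that equals one on $B(0,1)$ and is supported in $B(0,2)$. The patches are joined by

$$\begin{gathered}
U_{i+1}=\mathcal D\cap\bigcup_{c\in X_i}B(c,\eta_i),\qquad
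\psi_c(x)=\frac{\psi((x-c)/\eta_i)}{\sum_{\tilde c\in X_i}\psi((x-\tilde c)/\eta_i)},\\
\hat V_i=\sum_{c\in X_i}\psi_cp_c,\qquad \hat a_{i+1}=\sum_{c\in X_i}\psi_cb_c.
\end{gathered} \tag{12}$$

The denominator is at least one on $\overline{U_{i+1}}$, so these functions are smooth near that set. They are networks with one linear output layer. Their total number of weights is denoted by $K_i$.

**Algorithm 1** Model-free RL on a trusted region

1. Compute $\hat a_0$ and $U_0$ from the initial experiments and (10). Let $i=0$.
2. Run the episodes (7) and determine $X_i$.
3. Solve (11) at each accepted center.
4. Form $\hat V_i$, $\hat a_{i+1}$ and $U_{i+1}$ by (12). Increase $i$ and return to step 2.

*Remark 1:* The residual is that of [6, eq. (9)], taken over one long interval with the terminal value dropped. Because the patches decouple, the size of each LS problem is independent of the mesh. Iteration $i$ uses $O(\rho_i^{-n})$ episodes, and $K_i=O(\rho_i^{-n})$.

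### C. Uniform convergence analysis

**Theorem 1:** *Suppose that Assumptions 1 and 2 hold. There are $\bar\rho,\lambda_0,C>0$ such that the following statements hold for every $\rho\le\bar\rho$.*

*(a) Equation (10) has a stabilizing solution, and every regression (11) satisfies $\Theta^{\mathrm T}\Theta\ge\lambda_0I$.*

*(b) For every $i\ge0$, on $U_{i+1}$,*

$$|\hat V_i-V^*|\le C\eta_i^{s_i},\qquad |\hat a_{i+1}-a^*|\le C\eta_i^{s_i-1}. \tag{13}$$

*For $i\ge N$, also*

$$|\nabla\hat V_i-\nabla V^*|\le C\rho_i^{s-1},\qquad |\hat a_{i+1}'-a^{*\prime}|\le C\rho_i^{s-2}. \tag{14}$$

*(c) For every compact $\Omega\subset\mathcal A$ there is $\rho_\Omega\in(0,\bar\rho]$ such that, if $\rho\le\rho_\Omega$, then $\Omega\subset U_i$ for all $i\ge N$. In that case $\hat V_i\to V^*$ and $\hat a_{i+1}\to a^*$ uniformly on $\Omega$, and for all $i\ge N$,*

$$\sup_\Omega|\hat V_i-V^*|\le CK_i^{-s/n},\qquad \sup_\Omega|\hat a_{i+1}-a^*|\le CK_i^{-(s-1)/n}. \tag{15}$$

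Throughout the proof, constants are independent of $i$, $c$ and $\rho$. Since $\rho_i\le\rho^{2/s}$, a small $\rho$ makes all $\rho_i$ and $\eta_i$ small and all $T_i$ large. The induction hypothesis is

$$|\hat a_i-a^*|\le\varepsilon_i\quad\text{on }U_i. \tag{$\mathrm I_i$}$$

We need four lemmas.

**Lemma 1:** *For small $\rho$, (10) has a unique stabilizing solution, and $|\hat a_0-a^*|\le C\eta_0^{\sigma-1}$ on $U_0$.*

*Proof:* Put $A=f'(0)$, $B=G(0)$ and $P=\frac12\nabla^2V^*(0)$. The quadratic terms of (2) show that $P$ solves (10) with $(A,B)$ in place of $(\hat A,\hat B)$. Also,

$$a^{*\prime}(0)=-S^{-1}B^{\mathrm T}P,\qquad F'(0)=A-BS^{-1}B^{\mathrm T}P.$$

During a zero-input experiment, the state moves by $O(\eta^2)$. Since $f\in C^{\sigma-1}$, this gives $\hat A=A+O(\eta^{\sigma-2})$. During the other experiments, $|x|=O(\eta)$, so $\hat B=B+O(\eta)$.

The derivative of the Riccati map at $P$ is the Lyapunov operator of $F'(0)$, which is invertible. The implicit function theorem therefore gives a stabilizing solution $\hat P=P+O(\eta^{\sigma-2})$. It is unique, because the difference of two stabilizing solutions solves a homogeneous Sylvester equation with Hurwitz coefficients. The bound follows from $a^*(x)=a^{*\prime}(0)x+O(|x|^{\sigma-1})$. ■

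**Lemma 2:** *If $\rho$ is small and $(\mathrm I_i)$ holds, then every $c\in X_i$ satisfies $\Theta^{\mathrm T}\Theta\ge\lambda_0I$. Moreover, on $B(c,2\eta_i)$ and for $l=0,1$,*

$$|\nabla^l(p_c-V^*)|\le C\eta_i^{s_i-l},\qquad |\nabla^l(b_c-a^*)|\le C\eta_i^{s_i-1-l}. \tag{16}$$

*Proof:* By $(\mathrm I_i)$, the speed in (7) is bounded. Thus, for $t\le\Delta_i$, an episode stays within $C\Delta_i$ of its node. In particular, it stays in $B(c,2\rho_i)$, and $\zeta(t)$ is within $C/T_i$ of a point of $Z_\nu$.

Let $\Theta^\circ$ be obtained from $\Theta$ by replacing $\zeta(t)$ with that point. Then $\|\Theta-\Theta^\circ\|\le C/T_i$, and the entries of $\Theta^\circ W$ are

$$W_V^{\mathrm T}\phi_\nu(\zeta)-2\big(W_a^{\mathrm T}\phi_{\nu-1}(\zeta)\big)^{\mathrm T}Se_j,\qquad \zeta\in Z_\nu,\quad 0\le j\le d.$$

Suppose they all vanish. The rows with $j=0$ give $W_V=0$. The other rows then give $W_a=0$, since the vectors $Se_j$ span $\mathbb R^d$. Hence $\Theta^\circ$ is injective. It depends only on $n$, $\nu$, $S$ and the $e_j$, and $\nu$ takes at most two values. The lower bound on $\Theta^{\mathrm T}\Theta$ follows for large $T_i$.

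We use the following scaling fact. If a polynomial in $\zeta$ has degree at most $\mu\le\nu$ and coefficients bounded by $M$, then, for $\eta\ge\rho_i$ and $l\le\mu$, its $l$-th derivatives in $x$ are bounded on $B(c,2\eta)$ by

$$CM\rho_i^{-l}(\eta/\rho_i)^{\mu-l}. \tag{17}$$

Let $\bar p$ and $\bar b$ be the Taylor polynomials of $V^*$ and $a^*$ at $c$, of degrees $\nu$ and $\nu-1$. Let $p^\circ$ be the polynomial of degree at most $\nu$ that interpolates $V^*$ at the nodes. The nodal values of $p^\circ-\bar p$ are $O(\rho_i^{s_i})$, and hence so are its coefficients in $\zeta$. By (17) and Taylor's theorem,

$$|\nabla(p^\circ-V^*)|+|\bar b-a^*|\le C\rho_i^{s_i-1}\quad\text{on }B(c,2\rho_i).$$

Each $x(0)$ is within $\Delta_i$ of a node, where $p^\circ=V^*$. Replacing $(V^*,a^*)$ by $(p^\circ,\bar b)$ therefore changes the left side of (8) by at most $C\Delta_i\rho_i^{s_i-1}=C\delta_i$. By acceptance and $(\mathrm I_i)$, the right side of (8) has absolute value at most

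$$C|x(T_i)|^2+CT_i\varepsilon_i^2\le C\delta_i.$$

Including the recording errors, the weights $W^\circ$ of $(p^\circ,\bar b)$ satisfy $|\Theta W^\circ-\Xi|\le C\delta_i$. Consequently,

$$|\hat W-W^\circ|\le\lambda_0^{-1/2}\,|\Xi-\Theta W^\circ|\le C\delta_i.$$

The coefficients of $p_c-\bar p$ in $\zeta$ are thus $O(\rho_i^{s_i})$. Those of $b_c-\bar b$ are $O(\delta_i/\Delta_i)=O(\rho_i^{s_i-1})$. Apply (17) with $\eta=\eta_i$, use $\nu\le s_i$, and add the Taylor remainders. This proves (16). ■

**Lemma 3:** *Let $\Gamma\subset\mathcal A$ be compact and forward invariant. There are $C_\Gamma,\beta_\Gamma>0$ with the following properties for all $y\in\Gamma$. First, $|\varphi_t(y)|\le C_\Gamma e^{-\lambda t}$. Second, let $x:[0,t_1]\to\overline{\mathcal D}$ solve $\dot x=F(x)+v$ with $|v(t)|\le\varepsilon+\mu(t)$, where $\mu\ge0$ vanishes for $t>1$. Put $\beta=|x(0)-y|+\int\mu$. If $\varepsilon+\beta\le\beta_\Gamma$, then*

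$$|x(t)-\varphi_t(y)|\le C_\Gamma(\varepsilon+\beta e^{-\lambda t})\qquad(0\le t\le t_1). \tag{18}$$

*Proof:* Choose $t_0\ge1$ with $\varphi_{t_0}(\Gamma)\subset E_1$. The first claim follows from (5). Put $D(t)=|x(t)-\varphi_t(y)|_\Pi$. Gronwall's inequality gives $D\le C(\varepsilon+\beta)$ up to time $t_0$.

After $t_0$, both points lie in $E_2$ as long as $D\le\varrho$. By (5), the upper derivative of $D$ is then at most $-\lambda D+C\varepsilon$. Hence

$$D(t)\le C(\varepsilon+\beta)e^{-\lambda(t-t_0)}+C\varepsilon/\lambda.$$

For small $\beta_\Gamma$ this stays below $\varrho$, so the estimate persists and gives (18). ■

**Lemma 4:** *Let $\Gamma$ be as in Lemma 3. There is $L_\Gamma$ such that the following holds for all sufficiently small $\rho$. Suppose that $(\mathrm I_i)$ holds, $y\in\Gamma$, and $U_i$ contains $\mathcal N_{L_\Gamma\rho_i}(\{\varphi_t(y):t\ge0\})$. Then every $c\in\rho_i\mathbb Z^n$ with $|c-y|\le3\sqrt n\,\rho_i$ is accepted.*

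*Proof:* Taking $L_\Gamma\ge3\sqrt n+2$ puts $c$, its nodes and the initial states in $U_i$. Until an episode leaves $U_i$, it solves $\dot x=F(x)+v$ with $|v|\le C\varepsilon_i+C\mathbf 1_{[0,\Delta_i]}$. By (9) and (18),

$$|x(t)-\varphi_t(y)|\le C(\varepsilon_i+\rho_ie^{-\lambda t})\le L_\Gamma\rho_i$$

for a suitable $L_\Gamma$. At a first exit time, this bound would place the state in the open set $U_i$. Thus there is no exit.

Since $e^{-\lambda T_i}=\rho_i^{\lambda\log(1/\rho_i)}\le\varepsilon_i$ for small $\rho$, we also have $|x(T_i)|\le C\varepsilon_i$. Therefore $|x(T_i)|^2\le T_i\varepsilon_i^2=\delta_i$. ■

*Proof of Theorem 1:* We first prove accuracy on the trusted region, and then show that the region reaches and keeps $\Omega$.

*Step 1: accuracy.* Since $\sigma-1>\sigma/2$, Lemma 1 gives $(\mathrm I_0)$ for small $\rho$. Assume $(\mathrm I_i)$. The $\psi_c$ are nonnegative and sum to one on $U_{i+1}$, so (16) gives (13).

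To obtain $(\mathrm I_{i+1})$, it suffices to check $C\eta_i^{s_i-1}\le\varepsilon_{i+1}$. Up to constants and powers of logarithms, the two sides are as follows.

| Case | $\eta_i^{s_i-1}$ | $\varepsilon_{i+1}$ |
|---|---|---|
| $i+1<N$ | $\rho^{\sigma-1}$ | $\rho^{\sigma/2}$ |
| $i+1=N$ | $\rho^{\sigma-1}$ | $\rho$ |
| $i\ge N$ | $\rho_i^{s-1}$ | $\rho_i^{\kappa s/2}$ |

In each row the first exponent is strictly larger, because $\sigma>2$ and $\kappa<2-2/s$. A single threshold $\bar\rho$ therefore gives $(\mathrm I_i)$ for all $i$. This proves (a) and (13).

For $i\ge N$, the number of patches meeting any point is bounded in terms of $n$. Hence $|\nabla\psi_c|\le C/\rho_i$ on $U_{i+1}$. Differentiating $\sum\psi_c(p_c-V^*)$ and $\sum\psi_c(b_c-a^*)$, and using (16), gives (14).

*Step 2: expansion.* We show that any compact forward invariant $\Gamma\subset\mathcal A$ containing the origin lies in $U_N$ when $\rho$ is small. Let

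$$\ell(y)=\int_0^\infty|F(\varphi_t(y))|\,\mathrm dt$$

be the length of the orbit of $y$. By Lemma 3, $\ell$ is bounded on $\Gamma$. With $\eta=\eta_0$, define

$$\Gamma_i=\{y\in\Gamma:\ \ell(y)\le i\eta/4\}.$$

These sets are forward invariant, and $\Gamma_0=\{0\}$. Following an orbit for a length of at most $\eta/4$ shows that $\Gamma_{i+1}\subset\mathcal N_{\eta/4}(\Gamma_i)$.

We claim that $\mathcal N_{\eta/2}(\Gamma_i)\subset U_i$ for $0\le i\le N$. This is clear for $i=0$. Suppose it holds for some $i<N$, and let $y\in\Gamma_{i+1}$. Since $\eta/\rho\to\infty$, we may assume $L_\Gamma\rho\le\eta/4$. The $L_\Gamma\rho$-neighborhood of the orbit of $y$ then lies in $\mathcal N_{\eta/2}(\Gamma_i)\subset U_i$.

By Lemma 4, a grid point $c$ nearest to $y$ is accepted. For small $\rho$, we have $|c-y|\le\sqrt n\rho/2<\eta/2$ and $\mathcal N_{\eta/2}(\Gamma)\subset\mathcal D$. Thus the closed $\eta/2$-ball about $y$ lies in $U_{i+1}$, which proves the claim.

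Finally, $N\eta\ge\log^2(1/\rho)$ exceeds $4\sup_\Gamma\ell$ for small $\rho$. Hence $\Gamma=\Gamma_N\subset U_N$.

*Step 3: refinement.* Choose a compact forward invariant $\Gamma$ with $\Omega\cup\{0\}\subset\Gamma\subset\mathcal A$. Choose $m_N>0$, independent of $\rho$, with $\mathcal N_{m_N}(\Gamma)\subset\mathcal A$. Applying Step 2 to a compact forward invariant set containing this neighborhood gives $\mathcal N_{m_N}(\Gamma)\subset U_N$.

Put $m_{i+1}=\eta_i/2$ for $i\ge N$. Since $\rho_{i+1}=\rho_i^\kappa$ with $\kappa>1$, we have $L_\Gamma\rho_i\le m_i$ for all $i\ge N$ when $\rho$ is small.

Suppose $\mathcal N_{m_i}(\Gamma)\subset U_i$. By Lemma 4, every grid point within $3\eta_i$ of $\Gamma$ is accepted. Every point of $\mathcal N_{\eta_i/2}(\Gamma)$ lies in $\mathcal D$ and is within $\eta_i/2$ of such a grid point. Hence $\mathcal N_{m_{i+1}}(\Gamma)\subset U_{i+1}$.

By induction, $\Omega\subset U_i$ for all $i\ge N$. Convergence follows from (13) and $\rho_i\to0$. The bounds (15) follow from $K_i\le C\rho_i^{-n}$. ■

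*Remark 2:* For fixed $\rho\le\rho_\Omega$, accuracy $\epsilon$ requires $O(\log\log(1/\epsilon))$ refinement iterations. The threshold $\rho_\Omega$ depends on the unknown system, but it is not needed for convergence. Run the algorithm with $\rho=2^{-j}$, $j=2,3,\dots$, and keep the output of iteration $N$ of each run. By Theorem 1, these outputs converge locally uniformly on all of $\mathcal A$.

### D. Closed-loop performance and sharpness

The derivative bound (14) gives a guarantee for the learned controller.

**Corollary 1:** *In addition to Assumptions 1 and 2, suppose that $V^*\ge0$ and $|h(x)|^2\ge c_0|x|^2$ on $\mathcal D$, with $c_0>0$. Suppose that $\Omega=\{x\in\mathcal D:V^*(x)\le v\}$, $v>0$, is a compact subset of $\mathcal A$, and let $\rho\le\rho_\Omega$. Apply the control $u=\hat u_{i+1}(x)-\hat u_{i+1}(0)$. There are numbers $\vartheta_i=O(\rho_i^{2s-4})$ such that the following holds for all large $i$. If $V^*(x(0))+\gamma^2\|w\|_{L_2}^2<v$, then the state remains in $\Omega$ and*

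$$(1-\vartheta_i)\int_0^\infty(|z|^2+u^{\mathrm T}Ru)\,\mathrm dt\le V^*(x(0))+\gamma^2\|w\|_{L_2}^2.$$

*If also $w=0$, the state tends to zero exponentially.*

*Proof:* The set $\Omega$ contains a ball about the origin. Using (14) in that ball and (13) outside it gives $|u-u^*|\le C\rho_i^{s-2}|x|$ on $\Omega$. By (4),

$$\tfrac{\mathrm d}{\mathrm dt}V^*+|h|^2+u^{\mathrm T}Ru-\gamma^2|w|^2\le(u-u^*)^{\mathrm T}R(u-u^*)\le\vartheta_i|h|^2.$$

When $\vartheta_i<1$, integration shows that $V^*$ cannot reach $v$, and it yields the stated inequality.

For $w=0$, the function $V^*$ decays exponentially, because $V^*\le C|x|^2$. Equation (2) gives $c_0|x|^2\le C|x||\nabla V^*|+C|\nabla V^*|^2$, and hence $|x|\le C|\nabla V^*|$. A short gradient step and $V^*\ge0$ give $|\nabla V^*|^2\le CV^*$ on $\Omega$. Thus $|x|^2\le CV^*$, and the state decays exponentially. ■

The next result combines converse optimal control [19] with the classical bump argument for widths [20].

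**Theorem 2:** *Let Assumption 1 hold, and let the compact set $\Omega\subset\mathcal A$ contain a closed ball $\mathcal B$ on which $h$ does not vanish. There is a family of games that differ from (1) only in $f|_{\mathcal B}$, satisfy Assumption 1 with bounded norms, and have $\Omega$ in their regions of attraction. For some $c_1>0$, it has the following properties.*

*(a) For every linear space $Y$ of functions on $\Omega$ with dimension $K\ge1$, the solution of some game in the family has uniform distance at least $c_1K^{-s/n}$ from $Y$. If $g\not\equiv0$ on $\mathcal B$, the same holds for the control policy, with $c_1K^{-(s-1)/n}$.*

*(b) A method whose trajectories avoid $\mathcal B$ cannot converge to the solution on $\Omega$ for every game in the family.*

*Proof:* By (2), $\nabla V^*\ne0$ on $\mathcal B$. Let $\omega$ be smooth and supported in the interior of $\mathcal B$, with $\|\omega\|_{C^s}\le\omega_0$ for a small $\omega_0$. Put $V_\omega=V^*+\omega$ and

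$$f_\omega=f-\mathcal H(x,\nabla V_\omega)\frac{\nabla V_\omega}{|\nabla V_\omega|^2}\ \text{ on }\mathcal B,\qquad f_\omega=f\ \text{ elsewhere}.$$

Here

$$\mathcal H(x,\nabla V_\omega)=\nabla\omega^{\mathrm T}F-\tfrac14\nabla\omega^{\mathrm T}GS^{-1}G^{\mathrm T}\nabla\omega,$$

so $f_\omega-f$ is $O(\omega_0)$ in $C^{s-1}$. By construction, $V_\omega$ solves the HJI equation with drift $f_\omega$.

The new closed loop differs from $F$ by $O(\omega_0)$, and only in $\mathcal B$. Choose $E_2$ disjoint from $\mathcal B$. By Lemma 3, for small $\omega_0$ the new orbits from $\Omega$ stay in $\mathcal D$ and enter $E_2$, where they converge to zero. This defines the family. Its games produce identical data outside $\mathcal B$ but have different solutions, which proves (b).

For (a), choose $K+2$ points $x_j\in\mathcal B$ at distance at least $\tau=c_2K^{-1/n}$ from each other and from $\partial\mathcal B$. There are numbers $\alpha_j$ with $\sum|\alpha_j|=1$ such that $y\mapsto\sum\alpha_jy(x_j)$ annihilates both $Y$ and $V^*$. Take a smooth $\chi$ supported in $B(0,1/3)$ with $\chi(0)=1$, and set

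$$\omega(x)=c_3\tau^s\sum_j\operatorname{sign}(\alpha_j)\,\chi\big((x-x_j)/\tau\big).$$

For a small $c_3$ independent of $K$, we have $\|\omega\|_{C^s}\le\omega_0$. Every $y\in Y$ then satisfies

$$\sup_\Omega|V_\omega-y|\ge\sum_j\alpha_j(V_\omega-y)(x_j)=c_3\tau^s.$$

For the policy, choose a row $\pi(x)^{\mathrm T}$ of $-\frac12R^{-1}g(x)^{\mathrm T}$ that is nonzero at an interior point $x_0$ of $\mathcal B$. Require $\nabla\chi(0)=\pi(x_0)$, and place the $x_j$ in a fixed ball on which $\pi(x)^{\mathrm T}\pi(x_0)\ge|\pi(x_0)|^2/2$. Choose the $\alpha_j$ to annihilate the corresponding components of $Y$ and $u^*$. The same calculation gives the lower bound $\frac12c_3|\pi(x_0)|^2\tau^{s-1}$. ■

*Remark 3:* For small $\omega_0$, the constants of Theorem 1 can be chosen common to this family. They depend only on the norms, the linearization, the time needed to enter $E_1$, and the distance of the orbits from $\partial\mathcal D$. Step 3 also shows that every center whose patch meets $\Omega$ is accepted. On $\Omega$, the networks therefore lie in linear spaces of dimension $O(\rho_i^{-n})$ that do not depend on the game. Part (a) thus shows that the exponents in (15) are sharp. Part (b) shows that some form of the state access in Assumption 2 is necessary.

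## IV. Example

We verify the hypotheses analytically for the system of [6]; no numerical experiment is reported. Let $R=1$, $\gamma=2$ and

$$f=\begin{bmatrix}-x_1+x_2\\-x_1-x_2+\frac14(x_1+x_2)^2x_2-\frac1{16}x_2^3\end{bmatrix},\quad
g=\begin{bmatrix}0\\x_1+x_2\end{bmatrix},\quad k=\begin{bmatrix}0\\x_2\end{bmatrix}.$$

Take $h(x)=x$, which is the output consistent with the solution $V^*=|x|^2/2$ reported there. The matrix $F'(0)$ has eigenvalues $-1\pm\mathrm i$, and

$$x^{\mathrm T}F=-|x|^2-\tfrac14(x_1+x_2)^2x_2^2+\tfrac1{16}x_2^4\le-|x|^2\big(1-|x|^2/16\big).$$

For $\mathcal D=B(0,4)$, Assumption 1 therefore holds for every $s>2$, and $\mathcal A=\mathcal D$. Under Assumption 2, Theorem 1 and Corollary 1 apply on every closed disc about the origin of radius less than $4$.

The simulation in [6] starts from zero policies. However, $f$ vanishes at $x_1=x_2=\pm\sqrt{32/15}$, at distance $8/\sqrt{15}\approx2.07$ from the origin. At these points the first equation of (6) reads $|x|^2=0$, which is false. With that initialization, even the first SPUA iterate does not exist on a disc containing them.

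## V. Conclusion

For games with a $C^s$ stabilizing HJI solution, $s>2$, and with episodic access to the state and both inputs, LS learning with simultaneous explorations can be made semiglobally convergent. A sufficiently fine initial mesh replaces the initial stabilizing policies, the excitation condition follows from the design, and the rates in the number of weights are optimal for fixed bases. The analysis does not cover nonsmooth solutions or disturbances that cannot be applied during learning, and the number of patches grows exponentially with the dimension.
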